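# Quickest Transshipments with Zero Transit Times in Strongly Polynomial Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network cannot carry all of its supplies at once, they must be shipped over a period of time. Can the shortest schedule be found in little more time than it takes to read the network, however large the numbers are? I consider this question for networks with $m$ arcs, $k$ terminals, integral data and zero transit times. Fleischer showed that polynomially many maximum flow computations yield a quickest integral transshipment. Fleischer and Orlin reduced their number to $O(m)$.

I give a Las Vegas algorithm that solves the entire problem in strongly polynomial expected time $m^{1+o(1)}$, for any number of sources and sinks, in continuous or discrete time. Time is counted in arithmetic operations, including $O(k)$ roundings to an integer. The algorithm does not test time bounds one after another. It adjusts the time bound inside a single random process, using a dynamic routing that is valid for all time bounds at once.

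## 1 Introduction

Ford and Fulkerson [10] added time to the theory of network flows. A basic question in their model is the *quickest transshipment problem*: move given supplies to given demands in the least possible time. Hoppe and Tardos [13] solve it in strongly polynomial time using submodular function minimization. Schlöter, Skutella and Tran [18] speed up the fractional problem, and Anapolska et al. [2] the integral one. These bounds remain polynomials of high degree.

This paper concerns the case in which all transit times are zero. Let the network have $n$ nodes, $m$ arcs, $k$ terminals, maximum capacity $U$ and total supply $\Sigma$. Fleischer [8, Theorem 4.4] finds a quickest integral transshipment with $O(k^2\log Un+k\log\Sigma)$ maximum flow computations, or in strongly polynomial time with $O(kn^2\log^2 n)$ of them. Fleischer and Orlin [9] show that a fractional solution can be rounded at negligible cost. What remains is to find the optimal time $T^*$ and a fractional solution.

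Newton's method does this with $O(m)$ maximum flows, by Radzik's analysis [16]. The analysis of Goemans, Gupta and Jaillet [12] gives $O(k^2)$. The best published strongly polynomial bound for maximum flow in general networks is $O(mn)$, up to logarithmic factors [15, 7], so the total is $O(mn\min\{m,k^2\})$. With a single sink the relevant cuts are nested, and the method of Gallo, Grigoriadis and Tarjan [11] avoids the repeated computations. With several sources and sinks the cuts need not be nested.

Alternatively, one can combine binary search with the maximum flow algorithms of Chen et al. [6], van den Brand et al. [4], or Wice [20]. This is very fast for small numbers, but the number of operations grows with $\log U\Sigma$.

I show that the quickest integral transshipment problem with zero transit times can be solved in **strongly polynomial expected time $m^{1+o(1)}$** (Theorem 6.2). This is optimal up to the factor $m^{o(1)}$. Unlike the algorithms of [8, 9], the algorithm is randomized, but its answer is always correct. The case $k=2$ is the maximum flow problem. An almost-linear maximum flow algorithm alone would not give the result through the reductions above, which lose a further factor of $\min\{m,k^2\}$.

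The algorithm keeps a polynomially bounded length on each arc. In each iteration it finds a flow that runs mostly along the direction of the arcs. This flow is either a cycle, or routes the supplies for some time bound $T\le T^*$. The algorithm samples one arc of the flow and adjusts its length. Arcs that become very short are contracted. Because $T$ never exceeds $T^*$, the cut that determines $T^*$ is likely to survive.

Several ingredients are borrowed. Making progress along minimum-ratio cycles is the method of [6]. Contracting arcs with large flow is classical [14], and Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5] combine the two ideas to maintain strong components. I use two data structures from [5]. Updating sampled arcs in place of whole paths, with a martingale analysis, appears in Bernstein, Probst Gutenberg and Saranurak [3]. The static routing in Section 4.2 follows Rozhoň et al. [17]. The paths of such a routing are maintained in [5], but their weights are not. The main new steps are the maintenance of a weighted routing as a function of $T$ (Section 4.3) and the search that uses it (Section 5). The rounding result in Section 6 is due to Fleischer and Orlin, and I prove it only for completeness.

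## 2 Notation

A network $\mathcal N=(V,E,u,S)$ has nonnegative integral capacities $u$ and integral supplies $\sigma$ that sum to zero. The terminals $S\neq\emptyset$ are the nodes of non-zero supply. I assume that the network is connected and has no loops.

A *flow* is any real vector $f$ on the arcs, and $\partial f(v)$ is its net outflow at $v$. It is a *circulation* if $\partial f=0$. For a node vector $d$, write $d(A)=\sum_{v\in A}d(v)$. A node set is *closed* if no arc leaves it. Walks, paths and cycles may use arcs in either direction unless they are called directed. A walk is identified with the flow that sends one unit along it. Every flow is a nonnegative combination of paths and cycles that agree with it in sign on each arc, where the paths end at nodes with $\partial f\ne0$.

A *dynamic transshipment* with time bound $T$ consists of flow rates $0\le f(t)\le u$ for $t\in[0,T)$ with $\int_0^T\partial f(t)\,dt=\sigma$. At all times $\partial f(t)$ is nonnegative at sources, nonpositive at sinks, and zero elsewhere. It is *integral* if all rates are integers. In *discrete time*, $T$ is an integer and rates change only at integer times.

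Running time counts additions, subtractions, multiplications, divisions, comparisons and random bits. Numbers of magnitude $m^{O(1)}$ can be rounded by binary search. Larger numbers are rounded only in Section 6.

## 3 Dynamic transshipment feasibility

**Lemma 3.1 (Fleischer [8])** *A dynamic transshipment with time bound $T$ exists if and only if some flow $x$ satisfies $0\le x\le Tu$ and $\partial x=\sigma$.*

**Proof:** Given rates, integrate them. Given $x$, use the constant rates $x/T$. ∎

We may assume that some time bound is feasible. To test this, add a directed cycle through all nodes with capacities $1/(2n\Sigma)$, and solve the resulting feasible instance. If the original instance is feasible, the answer is at most $\Sigma$. Otherwise some set with positive supply has no original capacity leaving it, and the answer is at least $2\Sigma$.

A standard transformation moves $T$ from the capacities to the supplies. Replace each arc $e=(v,v')$ by a new node $z_e$ and uncapacitated arcs $(v,z_e)$ and $(v',z_e)$. These carry $x_e$ and $Tu_e-x_e$. Give $z_e$ supply $-Tu_e$, and add $Tu_e$ to the supply of $v'$. Then replace each node of degree greater than three by a directed cycle with one node for each incident arc, and put its supply on one of these nodes.

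The result is a connected digraph $H$ of maximum degree three with $O(m)$ arcs. Its supplies $b_T$ are affine in $T$ and sum to zero. Call $T\ge0$ *feasible* if some $f\ge0$ has $\partial f=b_T$. We seek the least feasible value $T^*$ and a corresponding flow, which I call *optimal*. Sections 4 and 5 use no other property of $H$ and $b$.

Let $\mu_e$ be the supremum of $f_e$ over all optimal flows.

**Lemma 3.2** *(a) If $T^*>0$, some closed set $A$ has $b_T(A)=a(T^*-T)$ for a constant $a>0$.*

*(b) If $\mu_e<\infty$, then $e$ enters a closed set $A$ with $b_{T^*}(A)=-\mu_e$.*

**Proof:** By the supply-demand theorem [10], a vector $d$ with sum zero equals $\partial f$ for some $f\ge0$ exactly when $d(A)\le0$ for all closed $A$. For (a), take a closed set that violates this condition for values $T<T^*$ arbitrarily close to $T^*$. For (b), apply the condition to $b_{T^*}-t\,\partial\mathbf 1_e$ with $t\ge0$. It shows that an optimal flow with $f_e\ge t$ exists exactly when $b_{T^*}(A)+t\le0$ for all closed $A$ that $e$ enters. ∎

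## 4 Routing the supplies under changing lengths

Let $M=O(m)$ be a power of two that bounds the numbers of nodes and arcs of $H$ and exceeds a sufficiently large constant. Put $\Lambda=M^6$.

Each arc has an integer length $\ell_e\in\{0\}\cup[M^2,\Lambda]$. An *update* changes one positive length, and there are at most $M^2$ updates. Arcs of length zero are *contracted* and stay so. The connected components of the contracted arcs, including single nodes, are the *blocks*.

Write $\operatorname{dist}$ for undirected distance, and $\|f\|=\sum_e\ell_e|f_e|$. A walk $P$ has *length* $|P|$, counted with repetitions, and *gain* $\ell\cdot P$. The gain is the forward length minus the backward length. A formal combination $h=\sum c_PP$ of walks has *cost* $|h|=\sum|c_P|\,|P|$, which is at least $\|h\|$. To *sample* a walk of positive length is to choose one of its steps with probability proportional to length.

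This section maintains a routing of $b_T$ that ignores arc directions and has nearly minimum cost for every $T$.

### 4.1 Clusters and basic walks

A *flat forest* over a graph is a forest whose nodes are mapped to nodes of the graph, so that each forest edge maps to an edge of the graph. Forest edges inherit their lengths, and forest paths map to walks. I use the following result, with its radius parameter rescaled.

**Theorem 4.1 (Chen et al. [5, Theorem 4.1])** *Let a graph of constant degree and size $O(M)$, with lengths in $[1,M^{O(1)}]$, undergo polynomially many edge insertions and deletions. Let $D\ge1$. For some $\alpha=M^{o(1)}$, a deterministic algorithm with preprocessing time $\alpha M$ and amortized update time $\alpha$ explicitly maintains a flat forest and a set of marked forest nodes with these properties. Each node has at most $\alpha$ preimages. Each ball of radius $D$ lies in the image of the marked nodes of one tree. Any two marked nodes of a tree are at forest distance at most $\alpha D$.*

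The *scales* are $D=M,2M,4M,\dots,M\Lambda$.

**Lemma 4.2** *For some integer $\beta=M^{o(1)}$, with preprocessing time $\beta M$ and amortized update time $\beta$, one can maintain node sets called clusters, each with a scale, and a family of basic walks, such that:*

*(a) Each ball of radius $D$ lies in a cluster of scale $D$, and clusters of scale $D$ have diameter at most $\beta D$.*

*(b) Each node lies in at most $\beta$ clusters, and each arc lies on at most $\beta$ basic walks.*

*(c) Any nodes $y,z$ are joined by a walk $P_{yz}$ of length at most $2\beta\operatorname{dist}(y,z)$ that consists of at most $\beta$ basic walks or their reverses.*

*In time $\beta$, and without changing the structure, one can produce a list in (b) or (c), find the ends, length and gain of a basic walk, or sample it.*

**Proof:** For each scale $D$, apply Theorem 4.1 with radius $2D$ and lengths $\max\{\ell_e,1\}$. These lengths increase distances by at most $M\le D$. The clusters are the images of the marked nodes of the trees. This gives (a) and the first half of (b).

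Maintain each forest by top trees of height $O(\log M)$ [1]. A top tree recursively splits a tree into two edge-disjoint connected pieces, down to single edges, so that every piece has at most two boundary nodes. The basic walks are the images of the single edges and of the paths between the two boundary nodes of a piece. An arc has at most $2\alpha$ copies in each forest, and each copy lies in $O(\log M)$ pieces. This completes (b). Store the length and gain of each basic walk with respect to $\ell$. A walk is then sampled by descending the top tree.

For (c), take a cluster of least scale $D$ that contains $y$ and $z$, and the forest path between their marked copies. Its length is at most $\beta D$. If $\operatorname{dist}(y,z)>0$, then $D\le2\operatorname{dist}(y,z)$. Otherwise $D=M$, so the length is less than $M^2$ and hence zero.

Starting from the root, split every piece with more than one edge that has an end of this path as a non-boundary node. This leaves $O(\log M)$ pieces. In each of them the path uses either no edge or an entire basic walk. ∎

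Since $\beta M<M^2$, every cluster of scale $M$ lies within a block.

### 4.2 A sparse routing for fixed lengths

**Lemma 4.3** *There is $\gamma=M^{o(1)}$, with $\gamma\ge2\beta$, for which the following holds. Suppose we are given the structure of Lemma 4.2, a set $X$ of nodes in distinct blocks, and $v_0\in X$. In time $\gamma|X|$ one can compute, for each $v\in X$, a combination $R_v$ of at most $\gamma$ basic walks such that*

$$\partial R_v=\mathbf 1_v-\mathbf 1_{v_0},\qquad |R_v-R_{v'}|\le\gamma\operatorname{dist}(v,v')\quad(v,v'\in X).$$

*Afterwards, for any node $z$, one can find in time $\gamma$ a node $\nu(z)\in X$ with $\operatorname{dist}(z,\nu(z))\le\gamma\operatorname{dist}(z,X)$.*

**Proof:** Give each cluster $K$ that meets $X$ a *center* in $K\cap X$. Let $\nu(z)$ be the center of a cluster of least scale that contains $z$ and meets $X$. As in Lemma 4.2(c), it lies within $2\beta\operatorname{dist}(z,X)$ of $z$.

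Form a graph $Q$ on $X$ by joining the center of each cluster $K$ of scale $D$ to the rest of $K\cap X$, using edges of length $\beta D$. This graph has at most $\beta|X|$ edges, and $\operatorname{dist}\le\operatorname{dist}_Q\le4\beta\operatorname{dist}$ on $X$.

For $v\in X$ and $K$ of scale $D$, let

$$a_v(K)=\min\{D,\operatorname{dist}_Q(v,X\setminus K)\},$$

where the distance to the empty set is infinite. This is zero if $v\notin K$, and it equals $D$ for some $K$ by Lemma 4.2(a). Also $|a_v(K)-a_{v'}(K)|\le\operatorname{dist}_Q(v,v')$. For a given $K$, Dijkstra's algorithm finds the non-zero values by scanning only the edges of $Q$ that meet $K$. Thus each edge is scanned for at most $2\beta$ clusters.

Order the clusters of scale $D$. Define a probability distribution $p_v^D$ on $X$ by placing, for each such $K$, the mass

$$\frac1D\Big(\min\Big\{D,\sum_{K'\le K}a_v(K')\Big\}-\min\Big\{D,\sum_{K'<K}a_v(K')\Big\}\Big)$$

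on the center of $K$. Only clusters containing $v$ contribute. So the support has at most $\beta$ nodes, all within $\beta D$ of $v$.

For two nodes $v,v'$, corresponding partial sums differ by at most $2\beta\operatorname{dist}_Q(v,v')$, and at most $2\beta$ clusters contribute. Hence

$$\|p_v^D-p_{v'}^D\|_1\le 8\beta^2\operatorname{dist}_Q(v,v')/D\le32\beta^3\operatorname{dist}(v,v')/D.\tag{1}$$

We have $p_v^M=\mathbf 1_v$, because the nodes of $X$ lie in distinct blocks. Set $p_v^{2M\Lambda}=\mathbf 1_{v_0}$, and define

$$R_v=\sum_D\ \sum_{y,z}p_v^D(y)\,p_v^{2D}(z)\,P_{yz},$$

with each $P_{yz}$ expanded into basic walks. The term for scale $D$ has net outflow $p_v^D-p_v^{2D}$, so $\partial R_v=\mathbf 1_v-\mathbf 1_{v_0}$.

Every $P_{yz}$ used in this term has length at most $6\beta^2D$. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. By (1), each scale therefore contributes $O(\beta^5)\operatorname{dist}(v,v')$ to $|R_v-R_{v'}|$. All claims follow with $\gamma=(\beta\log M)^{O(1)}$. ∎

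### 4.3 Maintaining the routing

Let $L=\lceil\sqrt{\log M/\log\gamma}\,\rceil$ and $B=\lceil M^{1/L}\rceil$. Both $B$ and $\gamma^L$ are $M^{o(1)}$. The routing is a sum $h(T)=h_0(T)+\dots+h_L(T)$ of *levels*. Each level is a combination of walks with coefficients affine in $T$. Its task is to route what the earlier levels leave over.

Each level has its own copy of the structure of Lemma 4.2. The copy receives its pending updates when the level is built, and is frozen between builds.

To *build* level $i$, take $b_T-\sum_{j<i}\partial h_j(T)$, and move its sum on each block to one representative of that block. Call the result $d_T$. Let $X$ be the set of representatives at which $d_T$ is not identically zero. Apply Lemma 4.3, and put

$$h_i(T)=\sum_{v\in X}d_T(v)R_v .$$

Then $\partial h_i(T)=d_T$. If $X$ is empty, the level is empty and is skipped until its next build.

Between builds a level only loses walks. To *touch* a node $z$ at level $i$ is to delete from $h_i$ every walk that occurs in $R_{\nu(z)}$.

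Initially, build levels $0,\dots,L$ in order. Process the $t$-th update, to arc $e$, as follows.

1. Let $Z$ consist of the two ends of $e$.
2. For $i=0,\dots,L$: delete from $h_i$ the walks through $e$, touch all nodes of $Z$ at level $i$, and then add to $Z$ the ends of all walks just deleted.
3. For $i=0,\dots,L$: build level $i$ anew if $B^{L-i}$ divides $t$.

Whenever a level is built, so are all later levels. No surviving walk contains an arc updated since its level was built. Hence the frozen copies give current lengths, gains and samples.

**Theorem 4.4** *This procedure takes preprocessing time $M^{1+o(1)}$ and amortized update time $M^{o(1)}$. With $\Gamma=(1+2\gamma^2)^{L+1}=M^{o(1)}$, the following hold initially and after every update, for every real $T$:*

*(a) $\partial h(T)-b_T$ sums to zero on each block.*

*(b) $|h(T)|\le\Gamma\|f\|$ for every flow $f$ with $\partial f=b_T$.*

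**Proof:** Just after level $i$ is built, $b_T-\sum_{j\le i}\partial h_j(T)$ sums to zero on each block. Level $L$ is built after every update, so (a) holds.

In step 2, each level deletes at most $\gamma(|Z|+1)$ walks and enlarges $Z$ by a factor of at most $4\gamma$. So this step deletes $\gamma^{O(L)}$ walks and takes time $\gamma^{O(L)}$.

Consider a build of level $i\ge1$. The required block sums vanished just after level $i-1$ was last built, and blocks only merge. So these sums can be computed from the walks deleted since then at levels $j<i$. There are at most $\gamma^{O(L)}B^{L-i+1}$ such walks. The same bound covers the $M\le B^L$ nodes needed for level $0$. By Lemma 4.3, the amortized time per level is $\gamma^{O(L)}B=M^{o(1)}$.

For (b), fix $T$ and a nonempty level $i$, with its $X$, $d_T$ and $R$. Let $\operatorname{dist}_0$ and $|\cdot|_0$ refer to the lengths at its last build. Let $Z_i$ be the set of nodes touched at this level since then. Let $R'_v$ be $R_v$ without the deleted walks and without all walks occurring in $R_{\nu(z)}$ for $z\in Z_i$ or passing through an updated arc. Then $h_i(T)=\sum_{v\in X}d_T(v)R'_v$. Put $R'_z=0$ for $z\in Z_i$. The two definitions agree on $X\cap Z_i$, where $\nu(z)=z$. I claim that

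$$|R'_v-R'_{v'}|\le2\gamma^2\operatorname{dist}(v,v')\qquad(v,v'\in X\cup Z_i).\tag{2}$$

Cut a current shortest path at the nodes of $Z_i$. By the triangle inequality, it suffices to prove (2) for the ends $v,v'$ of one segment. If both lie in $Z_i$, the left side is zero. Otherwise the segment contains no updated arc, since both ends of such an arc lie in $Z_i$. Thus $\operatorname{dist}_0(v,v')\le\operatorname{dist}(v,v')$.

If both ends lie in $X$, then (2) follows from Lemma 4.3. If $v\in X$ and $v'\in Z_i$, then $R'_v$ contains no walk of $R_{\nu(v')}$, and so

$$|R'_v|\le|R_v-R_{\nu(v')}|_0\le\gamma\operatorname{dist}_0(v,\nu(v'))\le\gamma(1+\gamma)\operatorname{dist}_0(v,v').$$

This proves (2).

Since level $i$ was built, the earlier levels have changed only by losing walks with both ends in $Z_i$. So by adding flow on contracted arcs to $f-\sum_{j<i}h_j(T)$, we obtain a flow $g$ with

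$$\partial g=d_T\text{ outside }Z_i,\qquad\|g\|\le\|f\|+\sum_{j<i}|h_j(T)|.$$

Then $h_i(T)=\sum_{v\in X\cup Z_i}\partial g(v)R'_v$. Decompose $g$ into paths and cycles, and apply (2) to the ends of each path. This gives $|h_i(T)|\le2\gamma^2\|g\|$. By induction on $i$,

$$\|f\|+\sum_{j\le i}|h_j(T)|\le(1+2\gamma^2)^{i+1}\|f\|,$$

which proves (b). ∎

## 5 Quickest fractional transshipment

### 5.1 Finding the time bound

The second tool from [5] is its dynamic minimum-ratio cycle data structure. I state it with the sign reversed.

**Theorem 5.1 (Chen et al. [5, Section 3])** *In the dynamic setting of Theorem 4.1, let each arc have a length $\hat\ell_e$ and a polynomially bounded integer gradient $g_e$. For some $\alpha=M^{o(1)}$, a deterministic algorithm with preprocessing time $\alpha M$ and amortized update time $\alpha$ maintains explicit flat forests and a closed walk $P$, given as at most $\alpha$ forest paths and single arcs. If $\hat\ell(P)$ is the total length of these pieces, then*

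$$\frac{g\cdot P}{\hat\ell(P)}\ \ge\ \frac1\alpha\ \max_{\partial c=0,\ c\ne0}\ \frac{g\cdot c}{\sum_e\hat\ell_e|c_e|}$$

*whenever some circulation $c$ has $g\cdot c>0$.*

Apply this with $\hat\ell_e=\max\{\ell_e,1\}$ and $g=\ell$. Top trees on the forests let us evaluate and sample $P$. Let $\rho$ be the largest power of two that is at most $1/(8\alpha\Gamma)$, and put

$$\varepsilon=\rho/4,\qquad\tau=4M\varepsilon^{-2}\log_2\Lambda=M^{1+o(1)}.$$

Since $M$ is large, $\tau\le M^2$ and $2/M^2\le\varepsilon^2$.

Call $P$ *good* if $\ell\cdot P\ge\rho|P|>0$. Write $C(T)=|h(T)|$ and $G(T)=\ell\cdot h(T)$ for the cost and gain of the routing.

**Lemma 5.2** *Suppose the data structure does not offer a good walk. If $f\ge0$ and $\partial f=b_T$, then $G(T)\ge\rho\,C(T)$ and $\|f\|\le2C(T)$.*

**Proof:** By Theorem 5.1, every simple cycle $P'$ has $|\ell\cdot P'|\le\alpha\rho\,\hat\ell(P')$. If $|P'|>0$, then $\hat\ell(P')\le|P'|+M\le2|P'|$. If $|P'|=0$, its gain is zero. Decomposing into cycles, we get $|\ell\cdot c|\le\|c\|/(4\Gamma)$ for every circulation $c$.

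By Theorem 4.4(a), $h(T)-f$ becomes a circulation after a change on contracted arcs. Since $f\ge0$, we have $\ell\cdot f=\|f\|$. Theorem 4.4(b) now gives

$$C(T)\ \ge\ G(T)\ \ge\ \|f\|-\frac{\|f\|+C(T)}{4\Gamma}\ \ge\ \frac{\|f\|}2\ \ge\ \frac{C(T)}{2\Gamma}.$$

Both claims follow. ∎

So when no good walk is offered, the least $T\ge0$ with $G(T)\ge\rho\,C(T)$ exists and is at most $T^*$. The algorithm uses the routing for this $T$.

To *sample* a combination $F=\sum c_PP$ of positive cost, choose $P$ with probability $|c_P|\,|P|/|F|$, and sample a step of $P$. Let $e$ be the arc of this step. Let $\xi=\pm1$ be its direction multiplied by the sign of $c_P$. Then for every arc $a$,

$$\mathbb E\big[\xi\,\mathbf 1\{e=a\}\big]=\ell_aF_a/|F|.\tag{3}$$

Figure 1 gives the algorithm. The numbers $\omega$ and $w_e$ do not affect its course. They are recorded for Section 5.2.

> **Search**$(b)$
>
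> Set $\ell_e=\Lambda$ for all $e$, and $\omega=\infty$. Repeat $\tau$ times:
>
> 1. If a good walk $P$ is offered, set $F=P$ and go to step 4.
> 2. Let $T\ge0$ be least with $G(T)\ge\rho\,C(T)$, and fail if there is none. Set $F=h(T)$ and $\omega=\min\{\omega,C(T)\}$.
> 3. If $C(T)=0$, set $w_e=0$ for all uncontracted arcs and return $(T,w)$.
> 4. Sample $(e,\xi)$ from $F$. Let $\ell'=\min\{\Lambda,\lceil\ell_e/(1+\xi\varepsilon)\rceil\}$.
> 5. If $\ell'\ge M^2$, update $\ell_e$ to $\ell'$. Otherwise update $\ell_e$ to $0$ and set $w_e=\omega$.
>
> If the loop ends, fail.

*Figure 1: The search for the optimal time bound.*

The function $G$ is affine, and is adjusted whenever a walk enters or leaves $h$. To handle $C$, keep the walks with non-constant coefficients in a balanced tree, ordered by the zero of $c_P$. In each subtree store the sum of the affine functions $\pm|P|c_P$, with signs chosen to make their slopes nonnegative. Keep the walks with constant coefficients in a second tree.

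These trees evaluate $C$ and its slopes, and choose a walk for step 4, in $O(\log M)$ expected time. Since $G-\rho C$ is concave and piecewise linear, step 2 is a binary search over its breakpoints followed by one division. Thus Search takes expected time $M^{1+o(1)}$.

The next two lemmas assume that some $T$ is feasible.

**Lemma 5.3** *Every $T$ chosen by Search is at most $T^*$. Search fails with probability at most $1/8$.*

**Proof:** By Lemma 5.2, step 2 never fails and always gives $T\le T^*$.

Let $\Psi=\sum_e\ln\max\{\ell_e,1\}$, so that $0\le\Psi\le M\ln\Lambda$. An update increases $\Psi$ by at most

$$\ln(\ell'/\ell_e)\le-\ln(1+\xi\varepsilon)+2/M^2\le-\xi\varepsilon+2\varepsilon^2.$$

Conditional on the past, (3) gives $\mathbb E[\xi]=\ell\cdot F/|F|\ge4\varepsilon$. So each update decreases $\Psi$ by at least $2\varepsilon^2$ in expectation. The expected number of updates is therefore at most $M\ln\Lambda/(2\varepsilon^2)\le\tau/8$. Apply Markov's inequality. ∎

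**Lemma 5.4** *Fix a closed set $A$ and $\mu\ge0$ with $b_T(A)\ge-\mu$ for all $T\in[0,T^*]$. The probability that an arc entering $A$ is contracted while $\omega\ge\Lambda\mu$ is at most $2/M^2$.*

**Proof:** Let $I$ be the set of arcs entering $A$, and let $Y=\sum_{e\in I}1/\ell_e$. Follow the updates as long as $\omega\ge\Lambda\mu$ and no arc of $I$ has been contracted. Both conditions are determined before the next sample is drawn. If the last of these updates contracts an arc of $I$, use its value $\ell'$ in $Y$.

Before each of these updates, $A$ is a union of blocks. Since $A$ is closed, $\sum_{e\in I}F_e=-\partial F(A)$. This is zero if $F$ is a closed walk. Otherwise Theorem 4.4(a) and $T\le T^*$ show that it equals

$$-b_T(A)\le\mu\le\omega/\Lambda\le|F|/\Lambda.$$

Step 4 ensures that $1/\ell'\le(1+\xi\varepsilon)/\ell_e+\varepsilon/\Lambda$. By (3), the conditional expected increase of $Y$ is at most

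$$\frac{\varepsilon}{|F|}\sum_{e\in I}F_e+\frac\varepsilon\Lambda\ \le\ \frac1\Lambda .$$

Initially $Y\le M/\Lambda$, so its final value has expectation at most $(M+\tau)/\Lambda\le2/M^4$. A contraction in $I$ makes $Y>1/M^2$. Markov's inequality completes the proof. ∎

**Corollary 5.5** *Suppose some $T$ is feasible. Then Search$(b)$ returns $T^*$ with probability at least $3/4$. When run on the constant supplies $b_{T^*}$, with probability at least $3/4$ it returns numbers $w_e$ such that*

$$\mu_e\le w_e\le\Lambda\mu_e\quad\text{for all arcs }e.\tag{4}$$

**Proof:** If $T^*=0$, the first claim follows from Lemma 5.3. Otherwise apply Lemma 5.4 to the set $A$ of Lemma 3.2(a), with $\mu=0$. With probability at least $7/8-2/M^2$, Search returns while $A$ is still a union of blocks. At that moment $C(T)=0$, so $h(T)$ vanishes on all uncontracted arcs. Hence $b_T(A)=\partial h(T)(A)=0$, and $T=T^*$.

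In the second run, a finite $w_e$ is the cost $C$ found in step 2 at some moment when $\ell_e\ge M^2$. By Lemma 5.2, every optimal flow has $f_e\le2C/M^2\le w_e$. Thus $\mu_e\le w_e$.

For each arc with $\mu_e<\infty$, apply Lemma 5.4 to the set of Lemma 3.2(b), with $\mu=\mu_e$. With probability at least $1-2/M$, each such arc is either never contracted, so that $w_e=0$ on return, or is contracted when $\omega<\Lambda\mu_e$. Together with Lemma 5.3, this proves the second claim. ∎

### 5.2 Constructing the static flow

The estimates (4) determine the order of magnitude at which each arc matters. A scaling algorithm then needs to look at each arc only $O(\log M)$ times. It uses the deterministic algorithm of [4], which finds an integral maximum flow on $m'$ arcs with integer capacities at most $U'$ in time $(m')^{1+o(1)}\log^{O(1)}U'$.

**Lemma 5.6** *Given $T^*$ and numbers satisfying (4), an optimal flow can be found in time $M^{1+o(1)}$.*

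**Proof:** Shrink the strong components of $H$. Any solution extends to them in linear time, using an in-tree and an out-tree in each component. The remaining arcs keep their values $\mu_e$, which are finite. Put $\lambda_e=w_e/(M\Lambda)$. For each arc choose an optimal flow attaining $\mu_e$, and let $f^\circ$ be the average of these flows. Then $\lambda\le f^\circ\le w$.

The algorithm keeps a flow $f\ge\lambda$, initially $\lambda$, and a decreasing parameter $\theta$, initially $\infty$. Let $\delta=\theta/(32M)$. An arc is *large* if $\lambda_e\ge3M\theta$, *small* if $w_e\le\delta$, and *active* otherwise. The *groups* are the connected components of the large arcs. Let $r$ be the vector of sums of $b_{T^*}-\partial f$ over the groups.

We maintain $\|r\|_1\le\theta$, and $f_e=\lambda_e$ on small arcs. Each of the following two steps lowers $\theta$ and establishes the bound on $r$ for the old groups. Arcs are then reclassified. Merging groups cannot increase $\|r\|_1$.

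*No arc is active.* Then $r$ is the net outflow of $f^\circ-f$ on the small arcs, where $0\le f^\circ_e-f_e\le w_e$. Set $\theta=2M\max\{w_e:e\text{ small}\}$, with an empty maximum read as zero. Then $\|r\|_1\le\theta$. If $\theta=0$, stop. Otherwise the maximizing arc becomes active.

*Some arc is active.* Call a flow $g$ on the active arcs *admissible* if its entries are multiples of $\delta$, $|g_e|\le\theta$, and $f+g\ge\lambda$. Work in the graph with the groups shrunk, where $\partial(f^\circ-f)=r$.

Discard the cycles in a decomposition of $f^\circ-f$. All entries are then at most $\theta$ in absolute value. Set the small arcs to zero, and round the others toward zero to multiples of $\delta$. No entry changes by more than $\delta$, and each stays between $0$ and $f_e^\circ-f_e$. So some admissible $g$ has $\|r-\partial g\|_1\le2M\delta$.

To find one that is nearly as good, round $r$ toward zero to multiples of $\delta$ at the groups that meet active arcs, giving $\tilde r$. Minimizing $\|\tilde r-\partial g\|_1$ over admissible $g$ is a maximum flow problem on the active arcs, from the groups with positive $\tilde r$ to those with negative $\tilde r$. In units of $\delta$, its capacities are integers at most $32M$. Its solution has $\|r-\partial g\|_1\le4M\delta\le\theta/2$. Add $g$ to $f$ and halve $\theta$.

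An arc is active only while $\lambda_e/(3M)<\theta<32Mw_e$, and hence in $O(\log M)$ steps. So the maximum flow problems have total size $O(M\log M)$. With the arcs sorted by $w_e$ and the groups kept in a union-find structure, the total time is $M^{1+o(1)}$.

At the end $r=0$. The arcs that merged groups form a spanning tree of each group. Route the remaining supplies $b_{T^*}-\partial f$ on these trees.

It remains to check that the result is nonnegative. Let $e$ be a tree arc, let $\theta$ be the value at which it became large, and let $A$ be one of the two parts into which it splits its tree. The set $A$ is a union of groups that existed just before $e$ became large. So at that time $|(b_{T^*}-\partial f)(A)|\le\theta$. Later steps change this quantity by at most $M\theta(1+\frac12+\cdots)=2M\theta$. The correction on $e$ is therefore at most $3M\theta\le\lambda_e\le f_e$ in absolute value. ∎

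**Theorem 5.7** *Let $H$ be a connected digraph of maximum degree three with at most $M$ nodes and arcs. Let its rational supplies $b_T$ be affine in $T$, sum to zero, and be feasible for some $T\ge0$. A Las Vegas algorithm finds $T^*$ and an optimal flow in strongly polynomial expected time $M^{1+o(1)}$.*

**Proof:** Run Search$(b)$ to obtain $T$. Run Search on the constant supplies $b_T$ to obtain $w$. Then run the algorithm of Lemma 5.6, abandoning it if it exceeds its time bound. Accept if the result satisfies $f\ge0$ and $\partial f=b_T$. After any failure, start again.

Since $T\le T^*$ always holds, an accepted answer is correct. By Corollary 5.5, each attempt succeeds with probability at least $9/16$.

It remains to bound the size of the numbers. After clearing denominators, let the data be integers of at most $\phi$ bits. The coefficients of each $R_v$ have $O(\log M)$ bits, and their denominators are powers of two. A level is computed from $b$ and the current earlier levels, and there are $O(\log M)$ levels. So all coefficients have $O(\phi+\log^2M)$ bits, and each $T$ is a quotient of such numbers.

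In the second run and in Lemma 5.6, all flows and costs have as denominator that of $T$ times a power of two. Moreover, $\theta$ is halved only while it exceeds $\lambda_e/(3M)$ for some $\lambda_e>0$. Hence the same bound holds there. ∎

## 6 Quickest integral transshipment

Theorem 5.7 gives $T^*$ and a flow $x$ as in Lemma 3.1. Fleischer and Orlin [9] show how to round such a stationary solution. The following form of their result suffices here.

**Lemma 6.1** *Let $0\le x\le Tu$ and $\partial x=\sigma$. An integral dynamic transshipment with time bound $T$ can be found in time $O(m\log n)$, using $O(k)$ roundings. The rate on each arc changes at most twice. If $T$ is an integer, all changes occur at integer times.*

**Proof:** Push flow around cycles of arcs with $0<x_e<Tu_e$ until these arcs form a forest. With dynamic trees this takes time $O(m\log n)$ [19]. Give every other arc the constant rate $x_e/T\in\{0,u_e\}$.

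Root the trees, and list all nodes $v_1,\dots,v_n$ tree by tree in preorder. Let $s_i=\sum_{j\le i}\sigma(v_j)$. For $t\in[0,T)$ define

$$y_t(v_i)=\Big\lfloor\frac{s_i+t}T\Big\rfloor-\Big\lfloor\frac{s_{i-1}+t}T\Big\rfloor .$$

For an interval $J$ of the list, the sum $y_t(J)$ telescopes. It is always the floor or ceiling of $\sigma(J)/T$, it changes at most twice, and its integral over $[0,T)$ is $\sigma(J)$. In particular, $y_t$ has the signs and the integral required of the net outflow.

Every rooted subtree $J$ is an interval. Let the integer $a(J)$ be the net rate out of $J$ on non-forest arcs. If $J$ is a whole tree, then $\sigma(J)/T=a(J)$, and so $y_t(J)=a(J)$. Hence there are unique rates on the forest that make the net outflow equal to $y_t$.

On the arc $e$ above a subtree $J$, this rate is $\pm(y_t(J)-a(J))$, while $x_e/T=\pm(\sigma(J)/T-a(J))$ with the same sign. So the rate is the floor or ceiling of $x_e/T$, and it lies in $[0,u_e]$.

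Changes occur only at times $t\equiv-s_i\pmod T$. The $s_i$ take at most $k$ values, so $O(k)$ roundings suffice. ∎

**Theorem 6.2** *For a network with zero transit times and integral capacities and supplies, a Las Vegas algorithm finds a quickest integral transshipment, or reports that none exists, in strongly polynomial expected time $m^{1+o(1)}$. This holds in both continuous and discrete time. The algorithm uses $O(k)$ roundings, and its numbers have $O(\log U\Sigma+\log^2m)$ bits.*

**Proof:** Test feasibility as in Section 3, and apply Theorem 5.7 to $H$. In continuous time, apply Lemma 6.1 with $T=T^*$. In discrete time no bound below $\lceil T^*\rceil$ is possible, and we apply the lemma with $T=\lceil T^*\rceil$. The output lists, for each arc, its initial rate and at most two changes. ∎

## 7 Incoming and outgoing traffic

Fleischer [8] also allows traffic to enter or leave at constant rates while the supplies are being cleared. Let $\eta(v)$ be the net rate entering at $v$, where $\eta$ is integral and sums to zero. Assume that some time bound is feasible.

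The condition of Lemma 3.1 becomes $\partial x=\sigma+T\eta$. The supplies of $H$ remain affine in $T$, so Theorem 5.7 applies. In Lemma 6.1, ask for net outflow $y_t+\eta$, and replace $a(J)$ by the integer $a(J)-\eta(J)$. The rest of the proof is unchanged. Thus this problem too has an integral solution that can be found in strongly polynomial expected time $m^{1+o(1)}$.
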